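\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Hardness Proof for\\ Feature-Based Interpretable Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A route is easier to communicate as a sequence of districts than as a list of roads. Goerigk, Hartisch, Merten and Sharma call such a sequence a meta-path. They show that choosing the best meta-path for a list of cost scenarios is NP-hard and not approximable, even in directed acyclic graphs with costs in $\{0,1\}$. We prove this theorem in full with a reduction that needs no gadgets. The graph is a complete layered graph, so its paths are arbitrary words, and the cost of a word depends only on its middle letter. The same argument shows that the problem is W[2]-hard in the length of the meta-path.
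\end{abstract}

\noindent\textbf{Keywords:} interpretable surrogates; shortest paths; computational complexity

\section{Introduction}

\subsection{Motivation}

People who carry out an optimized plan often prefer a short instruction whose details they can fill in themselves. A courier, for example, can be told which districts to cross and in which order, and then pick the streets according to the traffic of the day. \citet{GHMS24} develop this idea into a framework of feature-based interpretable surrogates, in which a small decision tree selects one of a few such instructions.

They compute these surrogates by mixed-integer programming and heuristics, and they support this choice with two hardness theorems for the shortest path setting. The first says that it is hard to follow a given sequence of districts along a simple path. The second, which we regard as the main theorem, concerns the design of the surrogate itself. It says that finding a good sequence is hard even if the tree has a single leaf and the graph is acyclic. Our aim is to explain this fact with as little construction as possible.

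\subsection{Related Literature}

\paragraph{Interpretable surrogates.}
\citet{GH23} proposed trees whose leaves hold complete solutions, and \citet{GHMS24} replaced these solutions by solution features. Appendix~B of the latter paper is the closest earlier work, and it contains the only proofs of the two theorems that we know of. There, the main theorem is derived from 3SAT. We keep three ideas from that proof. Each constraint becomes a scenario, moves inside a district let each scenario choose its own witness, and an optimal value of zero rules out approximation.

\paragraph{Common words of automata.}
Asking for one meta-path that suits all scenarios resembles asking for one word that several automata accept. \citet{RS09} show by a reduction from 3SAT that this question is NP-complete for finite languages. \citet{Wareham01} proves W[2]-hardness in the word length by a reduction from dominating set; see also \citet{FHW21}. The idea of listing the elements of a covering set as a word comes from this line of work. These reductions build a separate automaton for each constraint, whose states record whether the constraint has been met.

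\paragraph{Other related research.}
Simple paths with prescribed labels were studied by \citet{MW95}. Covering problems are a standard source of hardness when a few solutions must serve many scenarios; for instance, \citet{Qiu25} use hitting set for $K$-adaptability. Aligning a sequence by repeating some of its entries is familiar from dynamic time warping \citep{SC78}.

\subsection{Contribution and Structure}

Our proof of the main theorem rests on one observation about words. If a word of $k$ letters is stretched to length $2k-1$ by repeating letters in place, any of its letters can be brought to the middle position $k$. On the other hand, stretching a word of any length can only bring one of its first $k$ letters to that position. A meta-path therefore acts as a menu of $k$ options from which every scenario picks one, and choosing this menu is the hitting set problem.

Section~\ref{sec:framework} gives the definitions and Section~\ref{sec:hardness} proves both theorems. Section~\ref{sec:discussion} compares the new reduction with the original one, and Section~\ref{sec:conclusion} concludes. We write $[N]$ for $\{1,\ldots,N\}$.

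\section{The Framework}\label{sec:framework}

We use the shortest path setting of \citet[Section~3.3]{GHMS24}. A \emph{network} is a directed graph $G=(V,E)$ with a source $s$, a target $t$, and a district $f(v)$ for every node $v$. All paths are simple. The \emph{meta-path} of an $s$-$t$-path $(v_0,\ldots,v_\ell)$ is obtained from $(f(v_0),\ldots,f(v_\ell))$ by merging each maximal run of equal entries into one entry, and we say that the path \emph{follows} this meta-path. Thus, a path whose nodes lie in the districts $a,a,b,b,a$ follows $(a,b,a)$.

Given scenarios $\boldsymbol{c}^1,\ldots,\boldsymbol{c}^N\in\{0,1\}^E$, the cost of a meta-path $\pi$ in scenario $j$ is
\[
C_j(\pi)=\min\Big\{\sum_{e\in P}c^j_e \;:\; P \text{ is an $s$-$t$-path that follows } \pi\Big\},
\]
where $\min\emptyset=\infty$. The \emph{best meta-path problem} is to minimize $\sum_{j\in[N]}C_j(\pi)$. Everything below applies equally to the robust objective $\max_{j\in[N]}C_j(\pi)$.

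We reduce from two textbook NP-complete problems \citep[GT39 and SP8]{GJ79}.

\paragraph{Directed Hamiltonian path.}
Given a directed graph with distinct nodes $s$ and $t$, is there an $s$-$t$-path through all nodes?

\paragraph{Hitting set.}
Given a finite set $U$, subsets $S_1,\ldots,S_N\subseteq U$, and an integer $k$ with $1\le k\le|U|$, is there a set of at most $k$ elements of $U$ that meets every $S_j$?

\section{Hardness Results}\label{sec:hardness}

The theorems are numbered as in \citet{GHMS24}. We include the first for completeness. Its proof is a small variation of theirs, in which we subdivide edges instead of splitting nodes.

\begin{theorem}[\citealp{GHMS24}]\label{th:follow}
It is NP-complete to decide, for a network and a sequence $\pi$ of districts, whether some $s$-$t$-path follows $\pi$.
\end{theorem}

\begin{proof}
The path is a certificate, so the problem is in NP. Take a directed Hamiltonian path instance with $n$ nodes and subdivide every edge once. Put the old nodes in district $a$ and the new nodes in district $b$. An $s$-$t$-path through exactly $r$ old nodes follows the alternating sequence $(a,b,\ldots,b,a)$ of length $2r-1$. Hence the alternating sequence of length $2n-1$ can be followed if and only if the original graph has a Hamiltonian $s$-$t$-path.
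\end{proof}

We now come to the main theorem.

\begin{theorem}[\citealp{GHMS24}]\label{th:main}
It is NP-complete to decide, for a network and scenarios $\boldsymbol{c}^1,\ldots,\boldsymbol{c}^N\in\{0,1\}^E$, whether some meta-path has cost zero in every scenario. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates the best meta-path problem within any factor. Both statements remain true for directed acyclic graphs.
\end{theorem}

\begin{proof}
A list of $N$ paths, one for each scenario, is a certificate, so the problem is in NP.

Given a hitting set instance, take $2k-1$ copies of $U$ as layers $1,\ldots,2k-1$. Add $\{s\}$ as layer $0$ and $\{t\}$ as layer $2k$, and include all edges from each layer to the next. This graph is acyclic and of polynomial size. The copies of $u\in U$ form the district $u$, while $s$ and $t$ are districts of their own. In scenario $j$, an edge costs one if it enters layer $k$ at an element outside $S_j$, and zero otherwise. Thus the $s$-$t$-paths are the words $w\in U^{2k-1}$, and
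\[
w \text{ has cost zero in scenario } j \quad\Longleftrightarrow\quad w_k\in S_j.
\]

Suppose that there is a hitting set with at most $k$ elements, and extend it to $k$ distinct elements $u_1,\ldots,u_k$. For scenario $j$, choose $i$ with $u_i\in S_j$. The word
\begin{equation}\label{eq:slide}
\underbrace{u_1\cdots u_1}_{k-i}\;\,u_1u_2\cdots u_k\;\,\underbrace{u_k\cdots u_k}_{i-1}
\end{equation}
has length $2k-1$, has $u_i$ in position $k$, and follows $(s,u_1,\ldots,u_k,t)$. So this meta-path has cost zero in every scenario.

Conversely, suppose that a meta-path $(s,u_1,\ldots,u_r,t)$ has cost zero in every scenario. For each $j$, it is followed by a word $w$ with $w_k\in S_j$. Merging runs never moves a letter to the right, so $w_k=u_i$ for some $i\le k$. Hence $\{u_i : i\le\min(k,r)\}$ is a hitting set with at most $k$ elements.

Finally, a yes-instance has optimal value zero. On such an instance, an approximation algorithm with any factor must return a meta-path of cost zero. Testing whether the set $\{u_i : i\le\min(k,r)\}$ read off from its output meets every $S_j$ would therefore decide the hitting set problem.
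\end{proof}

Figure~\ref{fig:slide} shows the words~\eqref{eq:slide} for $k=3$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[x=1.5cm,y=-0.8cm]
\fill[gray!20,rounded corners] (2.75,0.55) rectangle (3.25,4.45);
\foreach \p in {1,...,4}{
  \draw[gray!40] (0,2.5)--(1,\p);
  \draw[gray!40] (5,\p)--(6,2.5);
  \foreach \lay in {1,...,4}{
    \foreach \q in {1,...,4}{\draw[gray!40] (\lay,\p)--(\lay+1,\q);}
  }
  \node at (-0.9,\p) {$u_{\p}$};
}
\draw[very thick,blue,yshift=2pt]
  (0,2.5)--(1,1)--(2,1)--(3,1)--(4,2)--(5,3)--(6,2.5);
\draw[very thick,red,dashed]
  (0,2.5)--(1,1)--(2,1)--(3,2)--(4,3)--(5,3)--(6,2.5);
\draw[very thick,dotted,yshift=-2pt]
  (0,2.5)--(1,1)--(2,2)--(3,3)--(4,3)--(5,3)--(6,2.5);
\foreach \lay in {1,...,5}{
  \node at (\lay,4.9) {\small $\lay$};
  \foreach \p in {1,...,4}{
    \node[circle,draw,fill=white,inner sep=2.6pt] at (\lay,\p) {};
  }
}
\node[circle,draw,fill=white,inner sep=2pt] at (0,2.5) {$s$};
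\node[circle,draw,fill=white,inner sep=2pt] at (6,2.5) {$t$};
\end{tikzpicture}
\caption{The network for $|U|=4$ and $k=3$, with edges directed from left to right. Each row is a district. The three marked paths all follow $(s,u_1,u_2,u_3,t)$, but they cross the shaded middle layer in different districts.}
\label{fig:slide}
\end{figure}

\section{Discussion}\label{sec:discussion}

\paragraph{What has been simplified.}
The original proof of Theorem~\ref{th:main} first encodes truth assignments in an auxiliary graph. It then doubles this graph into two levels, which gives a gadget of four nodes per variable and five families of edges. The edges between the levels are priced according to the signs of the literals, and one argues that every path changes level exactly once. The proof above has no auxiliary graph, no variable gadgets, and no second level to record that a constraint has been met. It has one rule for edges and one rule for costs. Since every word is a path, nothing has to be verified about the structure of the graph. In exchange, our graph is denser: the original one has bounded degree and at most two nodes per district, although the theorem asserts neither property.

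No work has been moved into the choice of the source problem. To start from a 3SAT formula in $n$ variables, let $U$ be the set of literals, let $k=n$, and take as sets the clauses and the $n$ pairs $\{x_i,\bar x_i\}$. The hitting sets with at most $n$ elements are then exactly the satisfying assignments.

\paragraph{Short meta-paths.}
An instruction is only easy to understand if it is short, and the model of \citet{GHMS24} includes a bound $\Delta$ on the number of entries of a meta-path. In their reduction, a meta-path has an entry for every variable, which leaves room for an algorithm that is exponential in $\Delta$ alone. Our proof also settles this question.

\begin{corollary}
Deciding whether some meta-path with at most $\Delta$ entries has cost zero in every scenario is W[2]-hard with respect to $\Delta$, even in directed acyclic graphs with costs in $\{0,1\}$.
\end{corollary}

\begin{proof}
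Hitting set is W[2]-hard with respect to $k$ \citep[Chapter~13]{Cygan15}. Use the reduction of Theorem~\ref{th:main} with $\Delta=k+2$. A yes-instance has a meta-path of cost zero with $k+2$ entries, and a no-instance has none of any length.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A meta-path fixes the order of the districts but leaves the user free to decide how long to stay in each. We showed that this freedom alone makes the best meta-path hard to find or approximate, already in a complete layered graph where only one layer carries costs. Such a graph is far from a road map. A natural next question is the complexity on directed grids with square districts, which are the synthetic networks in the experiments of \citet{GHMS24}.

\end{document}
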